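\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Convergence Rates for Adaptive Bayesian Quadrature\\ without Weak Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Bayesian quadrature (ABQ) evaluates an integrand where the posterior variance of a Gaussian process, reweighted by the data seen so far, is largest. Its known guarantees assume \emph{weak adaptivity}: the weight must stay between two positive constants on the whole domain. We remove this assumption and determine exact rates. For analytic kernels, it suffices that the weight be non-negligible on a small set, which may move at every step. With the square-exponential kernel in dimension $d$, the error after $n$ steps is then at most $\exp(-(\kappa_d+o(1))\,n^{1/d}\log n)$, where $\kappa_d=(d!)^{1/d}/(2d)$, and this constant is sharp for ABQ. For Sobolev kernels of order $r$, the WSABI-M method with zero prior mean has worst case error of exact order $n^{-r/d+1/4}$. Changing one exponent in its acquisition function makes it minimax optimal and, on concentrated integrands, polynomially more accurate than every non-adaptive deterministic method.
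\end{abstract}

\section{Introduction}

Bayesian inference relies on integrals, such as marginal likelihoods, that are rarely available in closed form. The task is to approximate
\[
\int_\Omega f(x)\pi(x)\,dx,\qquad \Omega=[0,1]^d,
\]
where $\pi$ is a known density, from a small number of values $f(x_1),\dots,f(x_n)$.

Bayesian quadrature does this by integrating a Gaussian process (GP) model of $f$; see \cite{MK26} for a survey. To encode constraints such as positivity, adaptive Bayesian quadrature (ABQ) models $f$ as a transformation of a GP \cite{Gunter,Chai,Acerbi}. Each new point maximizes a function of the posterior variance multiplied by a weight $b_\ell(x)$, which depends on the first $\ell$ observations.

Kanagawa and Hennig \cite{KH} gave the first guarantees for these methods. Their main result \cite[Thm.~4.3, Cor.~4.4]{KH} is the rate $O(\exp(-Dn^{1/d}))$, for some $D>0$, with infinitely smooth kernels. They also obtained $O(n^{-r/d+1/2})$ with Sobolev kernels of order $r$. Both results require \emph{weak adaptivity}: $0<C_L<b_\ell(x)<C_U$ for all $x$ and $\ell$. This condition prevents a method from neglecting any region, although neglecting unimportant regions is the purpose of the weight. For the WSABI methods of \cite{Gunter}, it was verified only for prior means far from zero, and it was suggested that WSABI-L might be inconsistent with the usual zero mean. Whether ABQ can outperform non-adaptive methods was left open.

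We strengthen these results in three ways.
\begin{enumerate}
\item For analytic kernels, we replace weak adaptivity by a much milder \emph{spread condition} and find the best constant in the exponent (Thm.~\ref{thm:main}, Prop.~\ref{prop:sharp}). Both WSABI methods satisfy the condition with zero prior mean.
\item For Sobolev kernels, we find the exact worst case rate of WSABI-M with zero prior mean, and of a one-parameter family containing it (Thm.~\ref{thm:sobolev}).
\item One member of this family is optimal on classes of concentrated integrands on which all non-adaptive methods are suboptimal (Thm.~\ref{thm:adaptive}).
\end{enumerate}

Sec.~\ref{sec:abq} describes ABQ and the spread condition. Sec.~\ref{sec:greedy} relates ABQ to algorithms that are greedy only on a logarithmic scale. Sec.~\ref{sec:rates} presents the rates and their consequences for individual methods. All proofs are in the appendices.

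\paragraph{Related Work.}
The analysis of \cite{KH}, like that of the P-greedy algorithm in \cite{SH17}, rests on the theory of weak greedy algorithms with a fixed weakness constant \cite{DPW}; see \cite{NPU} for recent work in that setting. Two improvements are already available \emph{under weak adaptivity}. For Sobolev kernels, the fill distance bounds of Wenzel, Santin and Haasdonk \cite{WSH21} give the rate $n^{-r/d}$. For the square-exponential kernel, \cite{DPW} and \cite[Thm.~11.22]{Wendland} give $\exp(-cn^{1/d}\log n)$ with a non-sharp $c$. The entropy bound of Li and Siegel \cite{LS} passes through the geometric mean of the first $n$ errors, and so also loses a constant factor in the exponent. For $d=1$, precise estimates for this kernel are known \cite{Yarotsky,KS22}, and the interest of Thm.~\ref{thm:main}(a) is in $d\ge2$.

Greedy rules weighted by the interpolation residual are analyzed in \cite{WSH23,SWH}, but they need the target function on the whole domain. Karvonen and Santin \cite{KS26} prove the rate $n^{-r/d}$ for sequential Bayesian quadrature, whose points depend on $\pi$ but not on $f$. Neither setting covers the weights of ABQ. It is classical that adaptation can help on classes that are not convex and symmetric \cite{Novak}.

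Several of our tools are borrowed. Determinant bounds for greedy errors come from \cite{DPW,LS}, and their use for arbitrary point sequences from \cite{WSH23,SWH}. Lemma~\ref{lem:prop} is a version of propagation of smallness for analytic functions \cite{Vessella}, which we derive from the Remez inequality of \cite{BG}. Our adapted coverings follow Birman, Solomyak and Rozenblum \cite{BS,Rozenblum}. The lower bounds use the standard technique of fooling functions.

\paragraph{Notation.}
$|E|$ is the Lebesgue measure of $E$, and $\|u\|_E:=\sup_{x\in E}|u(x)|$. The reproducing kernel Hilbert space of a kernel $k$ on $\Omega$ is $\Hk$, with norm $\|\cdot\|$. $\Pol_M$ denotes the polynomials of total degree at most $M$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. The positive constants $c,C$ may change from line to line.

\section{Adaptive Bayesian Quadrature (ABQ)}\label{sec:abq}

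We recall the framework of \cite{KH} and then introduce the condition that replaces weak adaptivity.

\subsection{Quadrature with a Transformed Gaussian Process}

The integrand is written as $f=T(g)$, and $g$ is given a GP prior with mean $m$ and covariance kernel $k$.

\begin{assumption}\label{as:model}
$T:\mathbb R\to\mathbb R$ is continuously differentiable, $\pi\ge0$ is integrable, $m$ is bounded and measurable, $k$ is continuous and strictly positive definite, and $g-m\in\Hk$.
\end{assumption}

Let $m_n$ and $P_n$ be the posterior mean and standard deviation given the values of $g$ on $X_n=\{x_1,\dots,x_n\}$. Put $S_n:=\mathrm{span}\{k(\cdot,x_i):i\le n\}$. Then $m_n-m$ is the orthogonal projection of $g-m$ onto $S_n$, and
\begin{equation}\label{eq:power}
P_n(x)=\dist(k(\cdot,x),S_n)=\max\{|u(x)|:\ \|u\|\le1,\ u|_{X_n}=0\}.
\end{equation}
Thus $P_n$ is non-increasing in $n$, and $|g-m_n|\le\|g-m\|P_n$. Since the spaces $S_n$ are nested, the $m_n$ are uniformly bounded and converge uniformly to some $m_\infty\in m+\Hk$. Define
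\[
\sigma_n:=\|P_n\|_\Omega,\qquad v_n:=P_n(x_{n+1}),\qquad
\err_n:=\Big|\int_\Omega \big(T(g)-T(m_n)\big)\pi\,dx\Big|.
\]
As $T$ is Lipschitz on bounded sets, we have, as in \cite[Prop.~2.1]{KH},
\begin{equation}\label{eq:err}
\err_n=O(\sigma_n).
\end{equation}

\subsection{Acquisition Functions}

Fix $\tilde\gamma\in(0,1]$. After $\ell_0\ge0$ distinct initial points, ABQ selects points satisfying
\begin{equation}\label{eq:abq}
a_\ell(x_{\ell+1})\ge\tilde\gamma\sup_{x\in\Omega}a_\ell(x),\qquad
a_\ell(x):=F\big(q^2(x)P_\ell^2(x)\big)\,b_\ell(x)\qquad(\ell\ge\ell_0).
\end{equation}

\begin{assumption}\label{as:acq}
$q$ is continuous and positive. $F:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, and there is $\psi\in(0,1)$ with $F(\psi y)\le F(y)/2$ for all $y\ge0$. Each $b_\ell$ is bounded, non-negative, and positive on a set of positive measure.
\end{assumption}

The condition on $F$ is the case $c=1/2$ of \cite[Assumption 4]{KH}, and it implies $F(0)=0$. Assumptions \ref{as:model} and \ref{as:acq} are in force throughout. Since $P_\ell$ vanishes exactly on $X_\ell$, they imply $\sup a_\ell>0$. Hence the points are distinct and all $v_\ell$ are positive. The main examples are as follows.

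\medskip\noindent\textbf{WSABI \cite{Gunter}:} $T(y)=\alpha+y^2/2$, $F(y)=y$ and $q=\pi$. WSABI-L uses $b_\ell=m_\ell^2$, and WSABI-M uses $b_\ell=m_\ell^2+P_\ell^2/2$.

\smallskip\noindent\textbf{MMLT \cite{Chai}:} $T(y)=e^y$, $F(y)=e^y-1$, $q=1$ and $b_\ell=\exp(P_\ell^2+2m_\ell)$.

\smallskip\noindent\textbf{VBMC \cite{Acerbi}:} $T(y)=y$, $F(y)=y^{\delta_1}$, $q=1$ and $b_\ell=\pi_\ell^{\delta_2}\exp(\delta_3m_\ell)$. Here $\pi_\ell$ is a variational density, $\delta_1>0$ and $\delta_2,\delta_3\ge0$.

\subsection{The Spread Condition}

\begin{assumption}[\textbf{Spread Condition} with parameters $0<\lambda_\ell,\theta_\ell\le1$]\label{as:spread}
For all large $\ell$ there is a measurable $E_\ell\subset\Omega$ with $|E_\ell|\ge\lambda_\ell$ on which $b_\ell\ge\theta_\ell\|b_\ell\|_\Omega$.
\end{assumption}

Weak adaptivity implies this with $\lambda_\ell=1$ and $\theta_\ell=C_L/C_U$. In general, the sets $E_\ell$ need no regularity and no relation to one another, and $b_\ell$ may vanish outside them. The selected point is then competitive only within $E_\ell$.

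\begin{lemma}\label{lem:select}\textbf{(proof in Appendix \ref{app:select})}
Under Assumption \ref{as:spread}, there are $c,c_F>0$ such that $v_\ell\ge c\,\theta_\ell^{c_F}\|P_\ell\|_{E_\ell}$ for all large $\ell$.
\end{lemma}

\section{Connections to Logarithmically Weak Greedy Algorithms}\label{sec:greedy}

A weak greedy algorithm satisfies $v_\ell\ge c\,\sigma_\ell$. We show that a comparison between $\log v_\ell$ and $\log\sigma_\ell$ is enough for exponential rates, and that analyticity supplies such a comparison.

For a bounded weight $w\ge0$, define the Kolmogorov widths
\begin{equation}\label{eq:width}
d_j(w):=\inf_{\dim V\le j}\ \sup_{x\in\Omega}w(x)\dist(k(\cdot,x),V)
=\inf_{\dim V\le j}\ \sup_{u\perp V,\ \|u\|\le1}\|wu\|_\Omega,
\end{equation}
where $V$ ranges over subspaces of $\Hk$. Write $d_j:=d_j(1)$. Every design satisfies $\sigma_n\ge d_n$. The next lemma holds for every sequence of distinct points.

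\begin{lemma}\label{lem:det}\textbf{(proof in Appendix \ref{app:det})}
\begin{enumerate}
\item[(i)] $\prod_{\ell<n}v_\ell\le n^{n/2}\prod_{\ell<n}d_\ell$.
\item[(ii)] Let $I$ be a set of $N\ge1$ indices, and let $a,H>0$. If $d_j(w)\le H(j+1)^{-a}$ for $0\le j<N$, then $\min_{\ell\in I}w(x_{\ell+1})v_\ell\le(2e)^{a+1/2}HN^{-a}$.
\end{enumerate}
\end{lemma}

Combining (i) with the \emph{lower} bounds $\sigma_\ell\ge d_\ell$ cancels the early factors of the product. This is what preserves the constant in the exponent.

\begin{theorem}\label{thm:greedy}\textbf{(proof in Appendix \ref{app:greedy})}
Let $\phi(n)=n^{1/d}$ or $\phi(n)=n^{1/d}\log n$, and let $\varepsilon\ge0$. Suppose that $v_\ell\ge e^{-o(\phi(\ell))}\sigma_\ell^{1+\varepsilon}$ as $\ell\to\infty$. Then, for every $t\in(0,1)$,
\[
\liminf_{n\to\infty}\frac{\log(1/\sigma_n)}{\phi(n)}\ \ge\ \frac{t(1-t)^{1/d}}{t+\varepsilon}\,\liminf_{n\to\infty}\frac{\log(1/d_n)}{\phi(n)}.
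\]
\end{theorem}

We call $k$ \emph{analytic} if every $u\in\Hk$ extends holomorphically to a fixed complex neighborhood of $\Omega$, where it is bounded by $C\|u\|$. Examples are the square-exponential kernel $\exp(-|x-x'|^2/\gamma^2)$ and the inverse multiquadric kernel $(\gamma^2+|x-x'|^2)^{-\beta}$, with $\gamma,\beta>0$.\footnote{The multiquadric, also listed in \cite{KH}, is only conditionally positive definite and so is not a GP covariance.} For every analytic kernel,
\[
D_*:=\liminf_{n\to\infty}n^{-1/d}\log(1/d_n)\in(0,\infty].
\]
These facts are checked in Appendix \ref{app:analytic}.

\begin{lemma}\label{lem:prop}\textbf{(proof in Appendix \ref{app:prop})}
Let $k$ be analytic. For $\lambda\in(0,1)$ there are $c(\lambda),\varepsilon(\lambda)>0$, with $\varepsilon(\lambda)\to0$ as $\lambda\to1$, such that
\[
\|u\|_E\ge c(\lambda)\|u\|_\Omega^{1+\varepsilon(\lambda)}\qquad\text{whenever }\|u\|\le1,\ E\subset\Omega,\ |E|\ge\lambda.
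\]
\end{lemma}

\section{Sharp Convergence Rates of Adaptive Bayesian Quadrature}\label{sec:rates}

\subsection{Rates for Kernels with Infinite Smoothness}

We first record the benchmark for the square-exponential kernel. Let $\kappa_d:=(d!)^{1/d}/(2d)$.

\begin{proposition}\label{prop:width}\textbf{(proof in Appendix \ref{app:width})}
For a square-exponential kernel, $d_n=\exp(-(\kappa_d+o(1))n^{1/d}\log n)$.
\end{proposition}

Our main result is that ABQ attains this benchmark, even if it is confined to sets whose measure tends to zero.

\begin{theorem}\label{thm:main}\textbf{(proof in Appendix \ref{app:main})}
Let the points satisfy \eqref{eq:abq}, and suppose that Assumptions \ref{as:model}--\ref{as:spread} hold.
\begin{enumerate}
\item[(a)] Let $k$ be square-exponential. If $\log(1/\lambda_\ell)=o(\log\ell)$ and $\log(1/\theta_\ell)=o(\ell^{1/d}\log\ell)$, then
\[
\sigma_n=\exp\big(-(\kappa_d+o(1))n^{1/d}\log n\big),\qquad
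\err_n\le\exp\big(-(\kappa_d+o(1))n^{1/d}\log n\big).
\]
\item[(b)] Let $k$ be analytic. If $\liminf\lambda_\ell>0$ and $\log(1/\theta_\ell)=o(\ell^{1/d})$, then $\sigma_n$ and $\err_n$ are $O(\exp(-Dn^{1/d}))$ for some $D>0$. If moreover $\lambda_\ell\to1$, this holds for every $D<D_*$.
\end{enumerate}
\end{theorem}

Weakly adaptive methods meet all these conditions on $\lambda_\ell$ and $\theta_\ell$. Since $\sigma_n\ge d_n$, no design has a better constant than $\kappa_d$ or $D_*$ for the posterior standard deviation. The constants cannot be increased in the bounds on $\err_n$ either.

\begin{proposition}\label{prop:sharp}\textbf{(proof in Appendix \ref{app:sharp})}
Let $k$ be analytic, $T(y)=y$ and $m=0$. Fix a sequence satisfying \eqref{eq:abq} with $q=b_\ell=1$, and let $\phi$ be as in Thm.~\ref{thm:greedy}. There are $g\in\Hk$ and a continuous $\pi>0$ such that
\[
\liminf_{n\to\infty}\frac{\log(1/\err_n)}{\phi(n)}\le\liminf_{n\to\infty}\frac{\log(1/d_n)}{\phi(n)}.
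\]
\end{proposition}

This is sharpness within the class of ABQ methods. A Gauss-type rule built for one particular $\pi$ may have a larger constant.

\subsection{Rates for Kernels with Finite Smoothness}\label{sec:finite}

With finite smoothness, smallness of $P_n$ does not propagate, and the form of the weight matters. In this subsection and the next we assume the following.

\begin{assumption}\label{as:sob}
$k(x,x')=\Phi(x-x')$ with $\hat\Phi(\omega)\asymp(1+|\omega|^2)^{-r}$ for some real $r>d/2$, as for Mat\'ern kernels. Moreover $m=0$, $T(y)=\alpha+y^2/2$, and $\pi$ is continuous and positive.
\end{assumption}

Put
\[
s:=r-d/2,\qquad \G:=\{g\in\Hk:\ g\ge0,\ \|g\|\le1\}.
\]
Functions in $\G$ may vanish on large sets, and their values are determined by those of $f$. For $\delta>0$, let WSABI-M$(\delta)$ be the rule \eqref{eq:abq} with
\[
\ell_0=0,\qquad F(y)=y^\delta,\qquad b_\ell=m_\ell^2+P_\ell^2/2.
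\]
The original method has $\delta=1$ and $q=\pi$.

A \emph{deterministic method} chooses each of $n$ points as a function of the earlier observations and returns any function of the data. We assume that the choice allowed in \eqref{eq:abq} is made in this way. A method is \emph{non-adaptive} if its points are fixed in advance. Implied constants below depend only on $k,d,q,\pi,\tilde\gamma$ and $\delta$.

\begin{theorem}\label{thm:sobolev}\textbf{(proof in Appendix \ref{app:sobolev})}
Under Assumption \ref{as:sob}, WSABI-M$(\delta)$ satisfies
\[
\sup_{g\in\G}\err_n\asymp n^{-\frac1d\min\left\{r,\ \frac{\delta}{1+\delta}(r+s)\right\}}\qquad(n\ge1).
\]
In particular, the worst case error of WSABI-M is of exact order $n^{-r/d+1/4}$. The optimal order among deterministic methods is $n^{-r/d}$, and WSABI-M$(\delta)$ attains it if and only if $\delta\ge2r/(2r-d)$.
\end{theorem}

Thus WSABI-M, with no lower bound on its weight, converges faster than the rate $n^{-r/d+1/2}$ of \cite{KH}. It still misses the minimax rate, because it samples too sparsely where $g$ is small but not negligible.

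\subsection{The Advantage over Non-Adaptive Methods}

We measure how concentrated an integrand is by a quasi-norm. Let
\[
\nu:=\frac{2d}{2r+d}<1,\qquad \G_\eta:=\Big\{g\in\G:\ \Big(\int_\Omega g^\nu\,dx\Big)^{1/\nu}\le\eta\Big\}.
\]
A smooth peak in $\G$ of width $\omega$ and height of order $\omega^s$ belongs to $\G_\eta$ with $\eta\asymp\omega^{2r}$, wherever it is located. Such quasi-norms are familiar from optimal designs for a \emph{known} weight function \cite{Ritter}. Here the role of the weight is played by the unknown $g$.

\begin{theorem}\label{thm:adaptive}\textbf{(proof in Appendix \ref{app:adaptive})}
Suppose that Assumption \ref{as:sob} holds, and let $\delta_*:=(2r+d)/(2r-d)$. Uniformly over $n\ge1$ and $n^{-s/d}\le\eta\le1$, the worst case error on $\G_\eta$ is
\begin{enumerate}
\item[(i)] $\lesssim\eta\,n^{-r/d}$ for WSABI-M$(\delta_*)$;
\item[(ii)] $\gtrsim\eta\,n^{-r/d}$ for every deterministic method;
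\item[(iii)] $\gtrsim\sqrt\eta\,n^{-r/d}$ for every non-adaptive deterministic method.
\end{enumerate}
\end{theorem}

The method in (i) uses neither $\eta$ nor $n$, whereas the methods in (ii) and (iii) may use both. At $\eta=n^{-s/d}$, adaptation gains a factor of order at least $n^{s/(2d)}$. For the square transformation, this answers the question in \cite[Sec.~5]{KH}.

\subsection{Discussions of the Spread Condition (Assumption \ref{as:spread})}

MMLT is weakly adaptive \cite[Lemma 4.6]{KH}, so Thm.~\ref{thm:main} gives it the optimal constants. The next lemma treats the other examples.

\begin{lemma}\label{lem:methods}\textbf{(proof in Appendix \ref{app:methods})}
\begin{enumerate}
\item[(i)] Let $m$ be continuous, $\ell_0\ge1$ and $g(x_1)\neq0$. Then WSABI-L and WSABI-M satisfy Assumption \ref{as:spread} with $\theta_\ell=1/\ell$ and $\liminf\lambda_\ell>0$. If $k$ is analytic and $m$ is real-analytic (for instance zero), one can take $\lambda_\ell\to1$.
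\item[(ii)] If $\pi_\ell$ is a probability density on $\Omega$ bounded by $U_\ell$, then VBMC satisfies Assumption \ref{as:spread} with $\lambda_\ell=1/(2U_\ell)$ and $\theta_\ell=c\,U_\ell^{-\delta_2}$.
\end{enumerate}
\end{lemma}

With an analytic kernel, a single non-zero observation therefore gives zero-mean WSABI the optimal exponent. For VBMC, the lower bound on $\pi_\ell$ required in \cite{KH} is unnecessary. As in that paper, we do not treat the separate error of replacing $\pi$ by $\pi_\ell$.

Finally, the inconsistency of WSABI-L contemplated in \cite[Sec.~4.2]{KH} does not occur on $\Omega$ in the setting $\alpha<\inf f$ considered there, whatever the smoothness of the kernel.

\begin{proposition}\label{prop:wsabil}\textbf{(proof in Appendix \ref{app:methods})}
Let $m$ be continuous, $\ell_0\ge1$ and $\alpha<\inf f$. For WSABI-L and WSABI-M, $m_n\to g$ uniformly, and weak adaptivity holds from some step onward. If also Assumption \ref{as:sob} holds and $g\in\G$, then $\err_n=O(n^{-r/d})$, with a constant that may depend on $g$ and on the run.
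\end{proposition}

\section{Conclusion and Outlook}

ABQ does not need weak adaptivity to converge. With analytic kernels, information collected on a small set controls the whole domain, and the standard methods attain the best exponent for the posterior variance. With Sobolev kernels, the power of the variance in the acquisition function determines the rate. The original power in WSABI-M loses a factor $n^{1/4}$, while the power $(2r+d)/(2r-d)$ is minimax optimal and benefits from concentration of the integrand.

Our analysis keeps the kernel fixed and assumes $g-m\in\Hk$. Estimated hyperparameters and misspecified integrands remain to be studied. We also do not know how fast $\lambda_\ell$ may decay before the conclusion of Thm.~\ref{thm:main}(a) fails.

\begin{thebibliography}{99}\small
\bibitem{Acerbi} L.~Acerbi. An exploration of acquisition and mean functions in Variational Bayesian Monte Carlo. \emph{PMLR} 96:1--10, 2019.
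\bibitem{BS} M.~Sh.~Birman and M.~Z.~Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 1967.
\bibitem{BG} Yu.~A.~Brudnyi and M.~I.~Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7:345--356, 1973.
\bibitem{Chai} H.~Chai and R.~Garnett. Improving quadrature for constrained integrands. \emph{AISTATS}, 2019.
\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37:455--466, 2013.
\bibitem{DS} T.~Dupont and R.~Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34:441--463, 1980.
\bibitem{Gunter} T.~Gunter, M.~A.~Osborne, R.~Garnett, P.~Hennig, and S.~J.~Roberts. Sampling for inference in probabilistic models with fast Bayesian quadrature. \emph{NeurIPS}, 2014.
\bibitem{Guzman} M.~de Guzm\'an. \emph{Differentiation of Integrals in $\mathbb R^n$}. Springer, 1975.
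\bibitem{KH} M.~Kanagawa and P.~Hennig. Convergence guarantees for adaptive Bayesian quadrature methods. \emph{NeurIPS}, 2019. arXiv:1905.10271.
\bibitem{KS26} T.~Karvonen and G.~Santin. Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488, 2026.
\bibitem{KS22} T.~Karvonen and Y.~Suzuki. Approximation in Hilbert spaces of the Gaussian and related analytic kernels. arXiv:2209.12473.
\bibitem{LS} Y.~Li and J.~W.~Siegel. Entropy-based convergence rates of greedy algorithms. \emph{Math. Models Methods Appl. Sci.}, 2024. arXiv:2304.13332.
\bibitem{MK26} M.~Mahsereci and T.~Karvonen. Bayesian quadrature. arXiv:2602.16218, 2026.
\bibitem{NPU} S.~Neumayer, K.~Pozharska, and T.~Ullrich. Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm. arXiv:2609.01578, 2026.
\bibitem{Novak} E.~Novak. On the power of adaption. \emph{J. Complexity} 12:199--237, 1996.
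\bibitem{Ritter} K.~Ritter. \emph{Average-Case Analysis of Numerical Problems}. Springer, 2000.
\bibitem{Rozenblum} G.~V.~Rozenblum. Distribution of the discrete spectrum of singular differential operators. \emph{Dokl. Akad. Nauk SSSR} 202, 1972.
\bibitem{SH17} G.~Santin and B.~Haasdonk. Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation. \emph{Dolomites Res. Notes Approx.} 10:68--78, 2017.
\bibitem{SWH} G.~Santin, T.~Wenzel, and B.~Haasdonk. On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces. arXiv:2307.09811.
\bibitem{SC} I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.
\bibitem{Vessella} S.~Vessella. A continuous dependence result in the analytic continuation problem. \emph{Forum Math.} 11:695--703, 1999.
\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
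\bibitem{WSH21} T.~Wenzel, G.~Santin, and B.~Haasdonk. A novel class of stabilized greedy kernel approximation algorithms: convergence, stability and uniform point distribution. \emph{J. Approx. Theory} 262, 2021.
\bibitem{WSH23} T.~Wenzel, G.~Santin, and B.~Haasdonk. Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. \emph{Constr. Approx.} 57:45--74, 2023.
\bibitem{Yarotsky} D.~Yarotsky. Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. \emph{J. Approx. Theory} 166:163--175, 2013.
\end{thebibliography}

\appendix

\section{Appendices for Section \ref{sec:abq}}

\subsection{Proof of Lemma \ref{lem:select}}\label{app:select}

Let $x\in E_\ell$ and $j:=\lceil\log_2(1/(\tilde\gamma\theta_\ell))\rceil$. Dividing \eqref{eq:abq} by $\|b_\ell\|_\Omega$ gives
\[
F\big(q^2(x_{\ell+1})v_\ell^2\big)\ge\tilde\gamma\theta_\ell F\big(q^2(x)P_\ell^2(x)\big)\ge F\big(\psi^jq^2(x)P_\ell^2(x)\big).
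\]
Since $F$ is strictly increasing, $v_\ell\ge\psi^{j/2}(\min q/\max q)P_\ell(x)$. This is the claim, with $c_F=\frac12\log_2(1/\psi)$. \qed

\section{Appendices for Section \ref{sec:greedy}}

\subsection{Proof of Lemma \ref{lem:det}}\label{app:det}

Consider the operator $\mathbb R^N\to\Hk$ with columns $w(x_{\ell+1})k(\cdot,x_{\ell+1})$, $\ell\in I$, in increasing order of $\ell$. Let $\varsigma_1\ge\dots\ge\varsigma_N$ be its singular values. By Gram--Schmidt, $\prod_i\varsigma_i$ is the product of the distances from each column to the span of its predecessors. For column $\ell$, this span lies in $S_\ell$. Hence
\[
\prod_{\ell\in I}w(x_{\ell+1})v_\ell\le\prod_{i=1}^N\varsigma_i.
\]
By the Eckart--Young theorem, the squared distances of the columns to any subspace of dimension at most $j$ sum to at least $\sum_{i>j}\varsigma_i^2$. Therefore
\[
(i-j)\varsigma_i^2\le Nd_j(w)^2\qquad(0\le j<i\le N).
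\]
Taking $w=1$, $I=\{0,\dots,n-1\}$ and $j=i-1$ proves (i). For (ii), take $j=\lfloor i/2\rfloor$ to get $\varsigma_i\le H\sqrt N(2/i)^{a+1/2}$, and use $N!\ge(N/e)^N$. \qed

\subsection{Proof of Theorem \ref{thm:greedy}}\label{app:greedy}

All $v_\ell$ are positive, so all $d_\ell$ are positive by Lemma \ref{lem:det}(i). There are numbers $0\le\beta_\ell=o(\phi(\ell))$ such that $v_\ell\ge e^{-\beta_\ell}\sigma_\ell\sigma_n^\varepsilon$ for all $\ell<n$. Lemma \ref{lem:det}(i) gives
\[
\sigma_n^{\varepsilon n}\prod_{\ell<n}\frac{\sigma_\ell}{d_\ell}\le n^{n/2}\exp\Big(\sum_{\ell<n}\beta_\ell\Big)=e^{o(n\phi(n))}.
\]
Every factor $\sigma_\ell/d_\ell$ is at least $1$. With $j=\lceil tn\rceil$, each of the last $j$ factors is also at least $\sigma_n/d_{n-j}$. Thus
\[
(j+\varepsilon n)\log(1/\sigma_n)\ge j\log(1/d_{n-j})-o(n\phi(n)).
\]
Divide by $n\phi(n)$ and use $\phi(n-j)/\phi(n)\to(1-t)^{1/d}$. \qed

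\subsection{Properties of Analytic Kernels}\label{app:analytic}

Suppose that $k(x,x')=\int e^{i\omega\cdot(x-x')}d\Lambda(\omega)$. Every $u\in\Hk$ has the form $u(x)=\int e^{i\omega\cdot x}h(\omega)\,d\Lambda(\omega)$ with $\|h\|_{L_2(\Lambda)}=\|u\|$. By the Cauchy--Schwarz inequality,
\[
|u(x+iy)|^2\le\|u\|^2\int e^{-2\omega\cdot y}d\Lambda(\omega).
\]
For the kernel $e^{-t|x-x'|^2}$, the last integral is $e^{4t|y|^2}$. The inverse multiquadric is the mixture of these kernels with respect to $\Gamma(\beta)^{-1}t^{\beta-1}e^{-\gamma^2t}dt$, so for it the integral is $(\gamma^2-4|y|^2)^{-\beta}$ when $|y|<\gamma/2$. Both kernels are therefore analytic.

Now let $k$ be analytic. We use approximation bounds on boxes $B\subset\Omega$ of the form
\begin{equation}\label{eq:approx}
\min_{p\in\Pol_M}\|u-p\|_B\le C_0z^M\qquad(M\ge0,\ \|u\|\le1).
\end{equation}
By Cauchy's estimate on a product of Bernstein ellipses, the tensor Chebyshev coefficients of $u$ on $\Omega$ decay geometrically in the total degree, uniformly in $u$. Truncating the series gives \eqref{eq:approx} for $B=\Omega$ and some $z<1$. Let $V$ in \eqref{eq:width} be spanned by the representers of the retained coefficients. Then $d_{\binom{M+d}{d}}\le C_0z^M$, so $D_*>0$. For a box of sufficiently small diameter $h$, Taylor expansion and Cauchy's estimate give \eqref{eq:approx} with $z=Ch$.

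\subsection{Proof of Lemma \ref{lem:prop}}\label{app:prop}

We use the inequality of Brudnyi and Ganzburg \cite{BG}. If $B\subset\mathbb R^d$ is a convex body, $E\subset B$ is measurable with $|E|\ge\lambda|B|>0$, and $p\in\Pol_M$, then
\[
\|p\|_B\le \mathsf T_M(y)\|p\|_E,\qquad y=\frac{1+(1-\lambda)^{1/d}}{1-(1-\lambda)^{1/d}},
\]
where $\mathsf T_M$ is the Chebyshev polynomial. Put $R(\lambda):=y+\sqrt{y^2-1}$. Then $\mathsf T_M(y)\le R(\lambda)^M$ and $R(\lambda)\le4d/\lambda$, and $R(\lambda)\to1$ as $\lambda\to1$. By the triangle inequality, any bounded function $u$ satisfies
\begin{equation}\label{eq:remez}
\|u\|_B\le R(\lambda)^M\Big(\|u\|_E+2\min_{p\in\Pol_M}\|u-p\|_B\Big).
\end{equation}

Suppose that \eqref{eq:approx} holds on $B$ with $Rz<1$, where $R=R(\lambda)$. Enlarge $C_0$ so that $C_0\ge d_0$. Let $\|u\|\le1$ and $S:=\|u\|_B\in(0,C_0]$. For $M=\lceil\log(4C_0/S)/\log(1/(Rz))\rceil$ we have $2C_0(Rz)^M\le S/2$. Hence \eqref{eq:remez} gives
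\begin{equation}\label{eq:holder}
\|u\|_E\ge\frac{S}{2R^M}\ge\frac{S}{2R}\Big(\frac S{4C_0}\Big)^{\varepsilon},\qquad\varepsilon=\frac{\log R}{\log(1/(Rz))}.
\end{equation}
For $\lambda$ near $1$ we may take $B=\Omega$. This proves the lemma for such $\lambda$, with $\varepsilon(\lambda)\to0$.

For the remaining $\lambda$, put $\lambda'=\min(\lambda,1/2)$. Divide $\Omega$ into a grid of cubes so small that \eqref{eq:approx} holds with $R(\lambda')z<1$ on every cube and on every union of two cubes sharing a face. The set $E$ occupies at least the fraction $\lambda'$ of some cube, and \eqref{eq:holder} bounds $u$ on that cube in terms of $\|u\|_E$. Applied to two adjacent cubes, with one of them in the role of $E$, \eqref{eq:holder} transfers such a bound to the other. Every cube is reached in a number of steps depending only on the grid. Composing these inequalities proves the lemma. \qed

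\section{Appendices for Section \ref{sec:rates}}

\subsection{Proof of Proposition \ref{prop:width}}\label{app:width}

Let $\tau=2/\gamma^2$ and $W(x)=e^{-\tau|x|^2/2}$. The functions $W(x)(\tau^{|\bm i|}/\bm i!)^{1/2}x^{\bm i}$, for multi-indices $\bm i$, form an orthonormal basis of $\Hk$ \cite[Sec.~4.4]{SC}. For $x\in\Omega$, the multinomial theorem gives
\[
\sum_{|\bm i|>M}\frac{\tau^{|\bm i|}x^{2\bm i}}{\bm i!}\le\sum_{j>M}\frac{(\tau d)^j}{j!}=:\xi_M^2,\qquad \log\xi_M=-\tfrac12M\log M+O(M).
\]
Let $\|u\|\le1$, and let $Wp$ be its orthogonal projection onto $W\Pol_M$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gaussapprox}
\|u/W-p\|_\Omega\le\xi_M.
\end{equation}
In particular, $d_n\le\xi_M$ if $n\ge\binom{M+d}d$.

Conversely, let $\dim V\le n<\binom{M+d}d$. There is $p\in\Pol_M$ with $\|p\|_\Omega=1$ and $Wp\perp V$. The tensor Chebyshev coefficients of $p$ are at most $2^d$ in modulus. The moduli of the monomial coefficients of $\mathsf T_j(2x-1)$ sum to $\mathsf T_j(3)\le6^j$. So those of $p$ sum to at most $C^M$, which gives $\|Wp\|\le C^M\sqrt{M!}$. As $\|Wp\|_\Omega\ge e^{-\tau d/2}$, \eqref{eq:width} yields $d_n\ge\exp(-\frac12M\log M-O(M))$.

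In both bounds we can take $M\sim(d!\,n)^{1/d}$, and then $\frac12M\log M\sim\kappa_dn^{1/d}\log n$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

By \eqref{eq:err}, it suffices to treat $\sigma_n$. By \eqref{eq:power}, there is a function $u_\ell$ with
\begin{equation}\label{eq:extremal}
\|u_\ell\|\le1,\qquad u_\ell|_{X_\ell}=0,\qquad \|u_\ell\|_\Omega=\sigma_\ell,\qquad |u_\ell|\le P_\ell.
\end{equation}

(a) Let $\phi(n)=n^{1/d}\log n$. Apply \eqref{eq:remez} and \eqref{eq:gaussapprox} to $u_\ell/W$, with $B=\Omega$ and $M=\lceil2(d!\,\ell)^{1/d}\rceil$:
\[
\sigma_\ell\le(4d/\lambda_\ell)^M\big(e^{\tau d/2}\|P_\ell\|_{E_\ell}+2\xi_M\big).
\]
Here $(4d/\lambda_\ell)^M=e^{o(\phi(\ell))}$ and $\xi_M=e^{-(2\kappa_d+o(1))\phi(\ell)}$. On the other hand, $\sigma_\ell\ge d_\ell=e^{-(\kappa_d+o(1))\phi(\ell)}$. So the term containing $\xi_M$ is at most $\sigma_\ell/2$ for large $\ell$, and $\|P_\ell\|_{E_\ell}\ge e^{-o(\phi(\ell))}\sigma_\ell$.

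Lemma \ref{lem:select} now gives $v_\ell\ge e^{-o(\phi(\ell))}\sigma_\ell$. Thm.~\ref{thm:greedy}, with $\varepsilon=0$ and $t\to0$, proves the upper bound on $\sigma_n$. The lower bound is $\sigma_n\ge d_n$.

(b) Let $\phi(n)=n^{1/d}$ and $0<\lambda<\liminf\lambda_\ell$. Lemma \ref{lem:prop}, applied to $u_\ell$, and Lemma \ref{lem:select} give $v_\ell\ge e^{-o(\phi(\ell))}\sigma_\ell^{1+\varepsilon(\lambda)}$. Since $D_*>0$, Thm.~\ref{thm:greedy} with $t=1/2$ proves the first claim. If $\lambda_\ell\to1$, let $\lambda\to1$ and then $t\to0$ to obtain the second. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

The points depend on neither $g$ nor $\pi$. Hence $B_n(g,\pi):=\int(g-m_n)\pi\,dx$ is a bounded bilinear form on $\Hk\times C(\Omega)$. Taking $g=u_n$ from \eqref{eq:extremal} shows that its norm $N_n$ is at least $\int|u_n|$. For $\lambda\in(0,1)$, the set where $|u_n|\le(1-\lambda)^{-1}\int|u_n|$ has measure at least $\lambda$. By Lemma \ref{lem:prop},
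\[
N_n\ge(1-\lambda)\,c(\lambda)\,d_n^{1+\varepsilon(\lambda)}.
\]
Letting $\lambda\to1$ gives $\liminf\log(1/N_n)/\phi(n)\le\liminf\log(1/d_n)/\phi(n)$.

Pass to a subsequence attaining the lower limit on the left. The forms $nB_n/N_n$ have unbounded norms. By the uniform boundedness principle, applied in each variable, some pair $(g,\pi)$ satisfies $|B_n(g,\pi)|\ge N_n/n$ infinitely often along this subsequence. Write $\pi$ as a difference of two positive continuous functions. For one of them, $\err_n\ge N_n/(2n)$ infinitely often along the subsequence. As $\log n=o(\phi(n))$, the claim follows. \qed

\subsection{Tools for Kernels with Finite Smoothness}\label{app:tools}

Assumption \ref{as:sob} holds in Appendices \ref{app:tools}--\ref{app:adaptive}. Then $\Hk$ is the Sobolev space $H^r(\Omega)$, with an equivalent norm. For $y\in\Omega$ and $0<\rho\le1$, let
\[
Q(y,\rho):=\Omega\cap(y+[-\rho,\rho]^d).
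\]
This is a box with sides in $[\rho,2\rho]$, and $Q(y,1)=\Omega$. Let $|u|_Q$ be the $H^r(Q)$ seminorm (of Slobodeckij type for non-integer $r$), and let $\Pol:=\Pol_{\lceil r\rceil-1}$. We use three standard facts.

\begin{enumerate}
\item[(F1)] For $Q=Q(y,\rho)$ and $u\in\Hk$, there is $p\in\Pol$ with $\|u-p\|_Q\lesssim\rho^s|u|_Q\lesssim\rho^s\|u\|$. This is the Bramble--Hilbert lemma \cite{DS}, combined with the Sobolev embedding and scaling.
\item[(F2)] Given a radius $\rho(y)$ for every $y\in\Omega$, a countable subfamily $Q_i=Q(y_i,\rho_i)$ covers $\Omega$ with multiplicity at most $C(d)$. This is Besicovitch's theorem \cite[Ch.~I]{Guzman}. For such a cover, $\sum_i\rho_i^d\lesssim1$ and $\sum_i|u|_{Q_i}^2\lesssim\|u\|^2$.
\item[(F3)] Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]^d$. Let $\chi_B$ be its rescaling to a cube $B\subset\mathbb R^d$. For $J$ cubes of side $h\le1$ with disjoint interiors, $\|\sum_B\chi_B\|\lesssim\sqrt J\,h^{-s}$. This follows by differentiation for integer orders, and then by interpolation in $H^r(\mathbb R^d)$.
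\end{enumerate}

\paragraph{Distance to the design.}
Insert a bump centered at $x$ into \eqref{eq:power}. With distances in the maximum norm, (F3) gives
\begin{equation}\label{eq:dist}
P_n(x)\gtrsim\dist(x,X_n)^s\qquad(n\ge1).
\end{equation}

\paragraph{Widths.}
Suppose that $J$ boxes $Q_i=Q(y_i,\rho_i)$ cover $\Omega$. Let $V$ be spanned by the representers of the functionals $u\mapsto\int_{Q_i}up$, $p\in\Pol$. The $L_2(Q_i)$-projection onto $\Pol$ is bounded in the supremum norm, uniformly in the box, and it annihilates every $u\perp V$. So (F1) gives $\|u\|_{Q_i}\lesssim\rho_i^s\|u\|$ for such $u$. Therefore
\begin{equation}\label{eq:cover}
d_{J\dim\Pol}(w)\lesssim\max_i\rho_i^s\|w\|_{Q_i}.
\end{equation}
A uniform grid gives $d_j\lesssim(j+1)^{-s/d}$. By Lemma \ref{lem:det}(ii), every sequence of distinct points satisfies
\begin{equation}\label{eq:count}
\#\{\ell:\ v_\ell\ge t\}\lesssim t^{-d/s}\qquad(t>0).
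\end{equation}

\paragraph{A monotone form of the acquisition function.}
For $g\in\G$, define
\[
A_\ell:=\|P_\ell^\delta\,(g+P_\ell)\|_\Omega,
\]
which is non-increasing in $\ell$. Since $|g-m_\ell|\le P_\ell$, we have $m_\ell^2+P_\ell^2/2\asymp(g+P_\ell)^2$. Hence WSABI-M$(\delta)$ satisfies
\begin{equation}\label{eq:mono}
A_n\le A_\ell\lesssim v_\ell^\delta\big(g(x_{\ell+1})+v_\ell\big)\qquad(\ell<n).
\end{equation}

\paragraph{Fooling functions.}
Suppose that a cube $B\subset\Omega$ of side $\omega$ contains at most $N$ points of $X_n$, where $N\ge1$. Divide $B$ into $\lceil(2N)^{1/d}\rceil^d$ cubes of side $h\asymp\omega N^{-1/d}$. At least half of them have no design point in their interior. Sum their bumps and multiply by $c\,h^sN^{-1/2}$. By (F3), we obtain $u\ge0$, supported in $B$ and vanishing on $X_n$, with
\begin{equation}\label{eq:fool}
\|u\|\le1,\qquad\|u\|_\Omega\lesssim\omega^sN^{-r/d},\qquad\int u\,dx\gtrsim\omega^{s+d}N^{-r/d}.
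\end{equation}
If a deterministic method selects $X_n$ for a function $g_0\ge0$, it sees the same data for $g_0+cu$ and returns the same value. The two integrals differ by at least $c\int g_0u\,\pi$. For fixed $c>0$, its error on one of the two functions is therefore
\begin{equation}\label{eq:twopoint}
\gtrsim\big(\inf\nolimits_Bg_0\big)\,\omega^{s+d}N^{-r/d}.
\end{equation}

\subsection{A Local Bound on the Quadrature Error}

The next lemma applies to any design, however non-uniform.

\begin{lemma}\label{lem:local}
There is a constant $L\ge1$ with the following property. Let $g\in\G$, $n\ge1$ and $A_n\le\Delta\le1/L$. Then there is a cover $(Q_i)$ as in (F2) such that
\begin{equation}\label{eq:stop}
\rho_i^{s\delta}\big(\|g\|_{Q_i}+\rho_i^s\big)=L\Delta\qquad\text{for all }i,
\end{equation}
and
\begin{equation}\label{eq:local}
\err_n\lesssim\Delta\Big(\sum_i\rho_i^{2(s+d-s\delta)}\Big)^{1/2}.
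\end{equation}
\end{lemma}

\begin{proof}
For each $y$, the function $\rho\mapsto\rho^{s\delta}(\|g\|_{Q(y,\rho)}+\rho^s)$ is continuous, tends to $0$ as $\rho\to0$, and is at least $1$ at $\rho=1$. So it takes the value $L\Delta$, and (F2) gives a cover satisfying \eqref{eq:stop}. Fix one of its boxes $Q$, with radius $\rho$, and put $G:=\|g\|_Q$. Until $L$ is chosen, all constants are independent of $L$.

\emph{Step 1: there is a box $Q'\subset Q$, with sides at least $c_0\rho$, on which $P_n\lesssim L^{-1/(1+\delta)}\rho^s$.}
By (F1), choose $p\in\Pol$ with $\|g-p\|_Q\le C_1\rho^s$. If $G\le8C_1\rho^s$, then \eqref{eq:stop} gives
\[
P_n^{1+\delta}\le\Delta\lesssim\rho^{s(1+\delta)}/L
\]
everywhere, and we take $Q'=Q$.

Otherwise $\|g-p\|_Q\le G/8$. Let $z\in Q$ satisfy $g(z)=G$. Then $p(z)\ge7G/8$ and $\|p\|_Q\le9G/8$. Markov's inequality for polynomials gives $\|\nabla p\|_Q\lesssim\|p\|_Q/\rho$. So for a small constant $c_0$ we have $p\ge5G/8$, and hence $g\ge G/2$, on $Q':=z+c_0(Q-z)$. On this box, $P_n^\delta\le2\Delta/G\lesssim\rho^{s\delta}/L$ by \eqref{eq:stop}. This proves the claim, because $L\ge1$.

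\emph{Step 2: for large $L$, every $p\in\Pol$ satisfies $\|p\|_Q\lesssim\|p\|_{X_n\cap Q}$.}
By Step 1 and \eqref{eq:dist}, every point of $Q'$ is within $\zeta\rho$ of $X_n$, where $\zeta=CL^{-1/(s(1+\delta))}$. Let $Q''$ be the box concentric with $Q'$ and half its size. If $\zeta\le c_0/4$, every point of $Q''$ is within $\zeta\rho$ of $X_n\cap Q$. By \eqref{eq:remez} and Markov's inequality,
\[
\|p\|_Q\le C\|p\|_{Q''}\le C\|p\|_{X_n\cap Q}+C'\zeta\|p\|_Q.
\]
Fix $L$ so that $\zeta\le c_0/4$ and $C'\zeta\le1/2$.

\emph{Step 3: summation.}
The residual $u=g-m_n$ vanishes on $X_n$, and $\|u\|\le1$. Its approximating polynomial from (F1) is thus $O(\rho^s|u|_Q)$ on $X_n\cap Q$, and by Step 2 on all of $Q$. Hence $\|u\|_Q\lesssim\rho^s|u|_Q\lesssim\rho^s$. On $Q$ we obtain
\[
|T(g)-T(m_n)|\le|u|(g+|u|)\lesssim\rho^s|u|_Q(G+\rho^s)=L\Delta\,\rho^{s-s\delta}|u|_Q.
\]
Therefore $\err_n\lesssim\Delta\sum_i\rho_i^{s+d-s\delta}|u|_{Q_i}$. The Cauchy--Schwarz inequality and (F2) give \eqref{eq:local}.
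\end{proof}

\subsection{Proof of Theorem \ref{thm:sobolev}}\label{app:sobolev}

\emph{Upper bound.}
The error is uniformly bounded on $\G$, so we may assume that $n$ is large. By \eqref{eq:count}, some $\ell<n$ has $v_\ell\lesssim n^{-s/d}$. Since $g$ is uniformly bounded, \eqref{eq:mono} shows that Lemma \ref{lem:local} applies with $\Delta=Cn^{-s\delta/d}$. By \eqref{eq:stop}, $\rho_i^{s(1+\delta)}\lesssim\Delta\lesssim\rho_i^{s\delta}$, that is,
\[
n^{-1/d}\lesssim\rho_i\lesssim n^{-\delta/(d(1+\delta))}.
\]
We have $2(s+d-s\delta)=d+2(r-s\delta)$ and $\sum_i\rho_i^d\lesssim1$. Hence \eqref{eq:local} gives
\[
\err_n\lesssim n^{-s\delta/d}\sup_i\rho_i^{\,r-s\delta}.
\]
If $\delta\ge r/s$, the lower bound on $\rho_i$ gives $\err_n\lesssim n^{-r/d}$. If $\delta<r/s$, the upper bound gives $\err_n\lesssim n^{-\delta(r+s)/(d(1+\delta))}$. These are the two cases of the minimum in the theorem.

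\emph{Lower bound for all methods.}
Let $g_0$ be a small positive constant, and apply \eqref{eq:twopoint} with $B=\Omega$ and $N=n$. For small $c$, both $g_0$ and $g_0+cu$ lie in $\G$. The worst case error is therefore $\gtrsim n^{-r/d}$.

\emph{Lower bound for WSABI-M$(\delta)$.}
Put
\[
t:=n^{-s\delta/(d(1+\delta))},\qquad g_0:=c\,\big(t+\chi_{[0,1/2]^d}\big),\qquad B:=[1/2,1]^d,
\]
where $c\le1/2$ is independent of $n$ and so small that $\|g_0\|\le1/2$. Run the method on $g_0$. The cube $[1/8,3/8]^d$, on which $g_0\ge c$, contains a point at distance $\gtrsim n^{-1/d}$ from $X_n$. By \eqref{eq:dist},
\[
A_n\gtrsim n^{-s\delta/d}=t^{1+\delta}.
\]
On $B$ we have $g_0=ct$. If $\ell<n$ and $x_{\ell+1}\in B$, then \eqref{eq:mono} gives $v_\ell^\delta(t+v_\ell)\gtrsim t^{1+\delta}$, and hence $v_\ell\gtrsim t$. By \eqref{eq:count}, $B$ contains at most $N=\lceil Ct^{-d/s}\rceil$ points of $X_n$. By \eqref{eq:twopoint}, the error on one of $g_0,\,g_0+cu\in\G$ is
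\[
\gtrsim tN^{-r/d}\asymp t^{(r+s)/s}=n^{-\delta(r+s)/(d(1+\delta))}.
\]
Together, the two lower bounds match the upper bound. \qed

\subsection{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}

(i) Let $\delta=\delta_*$, so that $s\delta=s+d=d/\nu$. Note that $2s+d=2r$. Let $g\in\G_\eta$. As before, we may assume that $n$ is large.

On $Q=Q(y,\rho)$, every $p\in\Pol$ satisfies $\|p\|_Q\lesssim\rho^{-d/\nu}\|p\|_{L_\nu(Q)}$, by scaling and equivalence of quasi-norms on $\Pol$. Together with (F1), this gives
\[
\rho^{s+d}\|g\|_Q\lesssim\|g\|_{L_\nu(Q)}+\rho^{2r}.
\]
Define the measure $d\mu=(1+g^\nu/\eta^\nu)\,dx$, whose total mass lies in $[1,2]$. We have $\rho^d\le\mu(Q)$ and $\|g\|_{L_\nu(Q)}\le\eta\,\mu(Q)^{1/\nu}$. Therefore
\begin{equation}\label{eq:mu}
\rho^{s+d}\big(\|g\|_Q+\eta+\rho^s\big)\lesssim\eta\,\mu(Q)^{1/\nu}+\mu(Q)^{2r/d}.
\end{equation}

\emph{Step 1: weighted widths.}
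Let $w:=(g+\eta)^{1/\delta}$ and $1\le J\le n$. By continuity, each $y$ has a radius with $\mu(Q(y,\rho))=1/J$. The resulting cover from (F2) has $O(J)$ boxes, because its multiplicity is bounded. By \eqref{eq:cover} and \eqref{eq:mu}, for an integer constant $C$,
\[
d_{CJ}(w)^\delta\lesssim\eta J^{-1/\nu}+J^{-2r/d}=J^{-2r/d}(\eta J^{s/d}+1)\le2\eta\,n^{s/d}J^{-2r/d}.
\]
Also $d_0(w)^\delta\lesssim1\le\eta n^{s/d}$. Hence
\begin{equation}\label{eq:wwidth}
d_j(w)^\delta\lesssim\eta\,n^{s/d}(j+1)^{-2r/d}\qquad(0\le j<n).
\end{equation}

\emph{Step 2: decay of the acquisition function.}
By \eqref{eq:count}, for a large constant $C$ the set $I=\{\ell<n:v_\ell\le Cn^{-s/d}\}$ has at least $n/2$ elements. For $\ell\in I$ we have $v_\ell\le C\eta$, so \eqref{eq:mono} gives $A_n\lesssim(w(x_{\ell+1})v_\ell)^\delta$. By Lemma \ref{lem:det}(ii) and \eqref{eq:wwidth},
\[
A_n\le\Delta:=C\eta\,n^{(s-2r)/d}=C\eta\,n^{-1/\nu},
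\]
where we take $C\ge1$. For large $n$, uniformly in $\eta$, we have $\Delta\le1/L$.

\emph{Step 3: the error.}
Take the cover from Lemma \ref{lem:local}. By \eqref{eq:stop} and \eqref{eq:mu}, each box satisfies
\[
\eta\,\mu(Q_i)^{1/\nu}\gtrsim\eta\,n^{-1/\nu}\qquad\text{or}\qquad\mu(Q_i)^{2r/d}\gtrsim\eta\,n^{-1/\nu}\ge n^{-2r/d}.
\]
In either case $\mu(Q_i)\gtrsim1/n$, so there are $O(n)$ boxes. The exponent of $\rho_i$ in \eqref{eq:local} is zero. Hence
\[
\err_n\lesssim\Delta\sqrt n\asymp\eta\,n^{1/2-1/\nu}=\eta\,n^{-r/d}.
\]

(ii) Take $g_0=c\eta$, $B=\Omega$ and $N=n$. By \eqref{eq:fool}, $\|u\|_\Omega\lesssim n^{-r/d}\le\eta$. So $g_0$ and $g_0+cu$ lie in $\G_\eta$ for small $c$, and \eqref{eq:twopoint} gives the claim.

(iii) Let $\omega:=1/\lceil\eta^{-1/(2r)}\rceil$. Then $\omega^{2r}\le\eta\lesssim\omega^{2r}$ and $n\omega^d\gtrsim n^{1-s/(2r)}\ge1$. Divide $\Omega$ into cubes of side $\omega$. One of them, $B'$, has at most $n\omega^d$ of the fixed design points in its interior. Let $g_0=c\,\omega^s\chi_{B'}$. Let $B$ be the concentric cube of side $\omega/2$, and take $u$ from \eqref{eq:fool} with $N=\lceil n\omega^d\rceil\asymp n\omega^d$.

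Both $g_0$ and $g_0+cu$ have norm $O(c)$, are supported in $B'$, and are $O(c\,\omega^s)$ pointwise. Their $L_\nu$ quasi-norms are thus $O(c\,\omega^{s+d/\nu})=O(c\,\omega^{2r})$, and both lie in $\G_\eta$ for small $c$. By \eqref{eq:twopoint}, the error on one of them is
\[
\gtrsim\omega^{2s+d}(n\omega^d)^{-r/d}=\omega^rn^{-r/d}\asymp\sqrt\eta\,n^{-r/d}.
\]
This completes the proof. \qed

\subsection{Proofs for the Individual Methods}\label{app:methods}

\begin{proof}[Proof of Lemma \ref{lem:methods}]
(i) For both methods, $m_\ell^2\le b_\ell\le C$ uniformly in $\ell$. For $\ell\ge1$ we have $m_\ell(x_1)=g(x_1)\ne0$, so $b_\ell$ is positive near $x_1$, as Assumption \ref{as:acq} requires. On $E_\ell:=\{m_\ell^2\ge C/\ell\}$ we have $b_\ell\ge\|b_\ell\|_\Omega/\ell$. Every $x$ with $m_\infty(x)\ne0$ belongs to $E_\ell$ for all large $\ell$. By Fatou's lemma,
\[
\liminf_{\ell\to\infty}|E_\ell|\ge|\{m_\infty\neq0\}|.
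\]
The right side is positive, because $m_\infty$ is continuous and $m_\infty(x_1)\neq0$. If $k$ and $m$ are analytic, then $m_\infty$ is a non-zero real-analytic function, and its zero set is null.

(ii) Let $E_\ell=\{\pi_\ell\ge1/2\}$. Then $1=\int\pi_\ell\le1/2+U_\ell|E_\ell|$, so $|E_\ell|\ge1/(2U_\ell)$. Since the $m_\ell$ are uniformly bounded, $b_\ell\ge c$ on $E_\ell$ and $b_\ell\le CU_\ell^{\delta_2}$ on $\Omega$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wsabil}]
The set $\{k(\cdot,x):x\in\Omega\}$ is compact in $\Hk$, so it has no infinite uniformly separated subset. Hence
\[
v_\ell\le\min_{i\le\ell}\|k(\cdot,x_{\ell+1})-k(\cdot,x_i)\|\to0.
\]
Since $m_\ell^2\le b_\ell\le C$, \eqref{eq:abq} gives $\|m_\ell P_\ell\|_\Omega\lesssim v_\ell\to0$. As $|g-m_\ell|\le\|g-m\|P_\ell$, it follows that $m_\infty(g-m_\infty)=0$ on $\Omega$.

The condition $\alpha<\inf f$ means that $g$ has no zero. So $m_\infty/g$ is continuous, takes values in $\{0,1\}$, and equals $1$ at $x_1$. Since $\Omega$ is connected, $m_\infty=g$. Thus $b_\ell\ge\frac12\min g^2$ for all $\ell$ from some $\ell_1$ onward.

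It follows that $\sigma_n\le\sigma_\ell\le Cv_\ell$ for $\ell_1\le\ell<n$. Under Assumption \ref{as:sob}, \eqref{eq:count} then gives $\sigma_n=O(n^{-s/d})$. Lemma \ref{lem:local} holds for any design, so for large $n$ we may apply it with $\delta=r/s$ and $\Delta=Cn^{-r/d}$. It gives $\err_n\lesssim\Delta(\sum_i\rho_i^d)^{1/2}=O(n^{-r/d})$.
\end{proof}

\end{document}
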